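# A Note on Outliers in the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

With clean data and a well-conditioned $B$, the sparse generalized eigenvalue problem (SGEP) for a pair $(A,B)$ needs about as many samples as sparse principal component analysis. We study how outliers separate the two problems. Suppose that the leading eigenvector is $s$-sparse, $I\preceq B\preceq\kappa I$ and $\lambda_2\le(1-\gamma)\lambda_1$, with $\kappa$ and $\gamma$ fixed. Both matrices are observed through Gaussian samples, of which a small constant fraction is replaced adversarially.

If $\kappa(1-\gamma)<1$, we reach any fixed accuracy in polynomial time from $O(s^2\log p)$ samples. If $\kappa(1-\gamma)\ge1$, then $\widetilde O(s^4)$ samples suffice, and for $s\le\sqrt p$, polynomials of logarithmic degree need $\widetilde\Omega(s^4)$ samples even to detect the eigenvector. For sparse canonical correlation analysis with one nonzero correlation $\rho$, the boundary is $\kappa=1+\rho$.

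We then assume only bounded kurtosis in sparse directions. Outliers in the sample for $A$ remain tractable. Under the planted clique hypothesis, outliers in the sample for $B$ make the problem intractable at every polynomial sample size. This holds for constant gap and outlier fraction when $\kappa=\sqrt p$, and for every fixed $\kappa>1$ when the gap and the outlier fraction are suitably small.

## 1 Introduction

Given estimates $\widetilde A$ and $\widetilde B$ of two covariance matrices, the SGEP asks for a solution of

$$\max_{\mathbf x\in\mathbb R^p}\ \frac{\mathbf x^{\mathrm T}\widetilde A\mathbf x}{\mathbf x^{\mathrm T}\widetilde B\mathbf x}\qquad\text{subject to}\quad\|\mathbf x\|_0\le s. \tag{1}$$

The target is the leading generalized eigenvector $\mathbf u_1$ of the unobserved pair $(A,B)$, where

$$\widetilde A=A+E,\qquad\widetilde B=B+F. \tag{2}$$

Cai, Fang and Li [1] bound the error of (1) without statistical assumptions on $E$ and $F$. Their perturbation level is $(\|E\|_2^2+\|F\|_2^2)^{1/2}$ on small submatrices, so the numerator and the denominator play the same role. This note asks whether that symmetry survives when the perturbations come from outliers and the estimator must run in polynomial time.

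The question is difficult for two reasons. First, one outlier can make $E$ or $F$ arbitrarily large, so outliers must be handled before any perturbation bound applies. Second, they can be placed so that they are visible only along the unknown vector $\mathbf u_1$.

For clean data, convex relaxation followed by local refinement solves the SGEP and sparse canonical correlation analysis (CCA) from about $s^2\log p$ samples [2, 3]. Sparse principal component analysis (PCA) has the same sample size [4, 7], and there is evidence that the exponent two cannot be lowered [3, 4, 16]. For contaminated data, spiked sparse PCA still has exponent two [8]; see [9] for recent fast algorithms. These results suggest that a bounded condition number of $B$ affects only constants.

We obtain a different picture.

- **Gaussian data.** The sample exponent is two when the bound $\kappa$ on the condition number is below the guaranteed eigenvalue ratio $1/(1-\gamma)$. From that value on it is four, for $s\le\sqrt p$. The upper bounds are polynomial-time algorithms, and the lower bound is against low-degree tests (Theorems 1–3).
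- **Bounded kurtosis in sparse directions.** Exhaustive search tolerates outliers in both samples, and a convex program tolerates them in the numerator (Theorem 4). In two parameter regimes where both methods succeed, outliers in the denominator make the problem as hard as planted clique, at any polynomial sample size (Theorem 5).

Section 2 describes the model and two tools. Section 3 treats Gaussian data, and Section 4 treats the weaker moment assumption. Section 5 concludes. The proofs follow the references.

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\langle\cdot,\cdot\rangle$ is the trace inner product. The map $\mathrm{Top}_l$ keeps the $l$ entries of largest magnitude and sets the others to zero. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log p$, and $p\ge2$. Algorithms use real arithmetic and can sample Gaussians. Convex programs are solved to inverse-polynomial accuracy, which only changes constants.

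## 2 Preliminary

**Model.** We draw $n$ independent points from each of two centered laws $P_A$ and $P_B$, with covariances $A$ and $B$. A sample is *$\epsilon$-corrupted* if an adversary who sees all the data has replaced at most $\epsilon n$ of its points. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues of $(A,B)$, and let $\|\mathbf u_1\|=1$. We use the following assumptions, with parameters known to the algorithm.

**A1** $I\preceq B\preceq\kappa I$, $\ 1\le\lambda_1\le2$, $\ \lambda_2\le(1-\gamma)\lambda_1$ with $0<\gamma<1$, and $\|\mathbf u_1\|_0\le s$.

**A2** $P_A$ and $P_B$ are Gaussian.

**A3** Under both laws, $\mathbb E\langle\mathbf v,\mathbf y\rangle^4\le4(\mathbb E\langle\mathbf v,\mathbf y\rangle^2)^2$ for every $2s$-sparse $\mathbf v$.

The condition on $\lambda_1$ fixes the scale of $A$. Assumption **A2** implies **A3**. Our upper bounds do not need the two samples to be independent of each other.

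**Applications.**

**Example 1 [Sparse PCA]** Here $B=I$ and $\kappa=1$, so $\kappa(1-\gamma)<1$ always holds.

**Example 2 [Sparse CCA]** Let $A$ be the joint covariance of $(X,Y)$ and let $B=\mathrm{diag}(\Sigma_{xx},\Sigma_{yy})$. The leading eigenvalues are $1+\rho_j$, where the $\rho_j$ are the canonical correlations. The vector $\mathbf u_1$ stacks the first pair of canonical directions. A sample for $B$ is obtained by pairing the $X$ and $Y$ of different observations.

**Technical preparation.**

**Definition 1** *Let $\theta(\mathbf x,\mathbf y)$ be the acute angle between the lines through $\mathbf x$ and $\mathbf y$, and put $\theta_B(\mathbf x,\mathbf y)=\theta(B^{1/2}\mathbf x,B^{1/2}\mathbf y)$.*

Under **A1** we have $\sin^2\theta\le\kappa\sin^2\theta_B$. Our first tool turns a matrix with a large Rayleigh quotient into a vector.

**Lemma 1** *Assume **A1**. Let $X\succeq0$ be nonzero with $\langle A,X\rangle\ge(\lambda_1-\delta)\langle B,X\rangle$. Then $\hat{\mathbf x}\sim N(0,X)$ satisfies $\sin^2\theta_B(\hat{\mathbf x},\mathbf u_1)\le C\delta/\gamma$ with probability at least $0.99$, for an absolute constant $C$. If $X=\mathbf x\mathbf x^{\mathrm T}$, then $\sin^2\theta_B(\mathbf x,\mathbf u_1)\le\delta/\gamma$.*

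The second tool is the usual bound for reweighted samples. Write $\mathbf y_i^\circ$ for the clean points and $\mathbf y_i$ for the observed ones. Let
$$\mathcal W=\Big\{w:\ 0\le w_i\le1/n,\ \sum_iw_i\ge1-\epsilon\Big\}.$$

**Lemma 2** *If $w\in\mathcal W$ and both $\sum_iw_if(\mathbf y_i)^2$ and $\frac1n\sum_if(\mathbf y_i^\circ)^2$ are at most $\Gamma$, then*
$$\Big|\sum_iw_if(\mathbf y_i)-\frac1n\sum_if(\mathbf y_i^\circ)\Big|\le3\sqrt{\epsilon\Gamma}.$$

## 3 Understanding of the Gaussian Threshold

### 3.1 On the Quadratic Regime

**Theorem 1** *Assume **A1**, **A2** and $\kappa(1-\gamma)<1$. For every $\alpha>0$ there are $\epsilon_0>0$ and $C$, depending only on $\kappa,\gamma,\alpha$, with the following property. If both samples are $\epsilon$-corrupted, $\epsilon\le\epsilon_0$ and $n\ge Cs^2\log p$, then a polynomial-time algorithm achieves $\sin^2\theta(\hat{\mathbf x},\mathbf u_1)\le\alpha$ with probability at least $0.9$.*

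The algorithm first ignores the sample for $B$ and maximizes a truncated variance of the sample for $A$. The inequality $\kappa(1-\gamma)<1$ forces the solution to have a constant correlation with $B\mathbf u_1$. This correlation may be small, but robust matrix–vector products amplify it.

### 3.2 On the Quartic Regime

**Upper bound.** Fourth moments remove the restriction on $\kappa$.

**Theorem 2** *Assume **A1** and **A2**. Let $0<\alpha<1$, and let both samples be $\epsilon$-corrupted with $\epsilon\le\alpha^2$. If*
$$n\ge C\Big(\frac{s^2}{\alpha^2}+\frac{\epsilon^2s^4}{\alpha^4}\Big)\log^2p, \tag{3}$$
*then a polynomial-time algorithm achieves $\sin^2\theta(\hat{\mathbf x},\mathbf u_1)\le C\alpha/\gamma$ with probability at least $0.9$. The constant $C$ depends only on $\kappa$.*

**Lower bound.** Choose $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Let $\mathbf u$ have one entry $\pm s^{-1/2}$ in each block, with independent uniform positions and signs. Put
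$$A=I,\qquad B=\frac{I-\gamma\mathbf u\mathbf u^{\mathrm T}}{1-\gamma}.$$
This pair satisfies **A1**, with $\mathbf u_1=\mathbf u$, exactly when $\kappa(1-\gamma)\ge1$.

Let $q=\epsilon/20$. Under the law $\mathbb P$, the sample for $A$ is clean, and the sample for $B$ is drawn from
$$(1-q)\,N(0,B)+q\,N\Big(0,\ \frac{I+\gamma(q^{-1}-1)\mathbf u\mathbf u^{\mathrm T}}{1-\gamma}\Big). \tag{4}$$
By Markov's inequality, this is an $\epsilon$-corrupted sample with probability at least $0.95$. Under the law $\mathbb Q$, we replace (4) by $N(0,I/(1-\gamma))$.

**Theorem 3** *Let $d=\min(s^2,p)$, and suppose that $\epsilon\sqrt d\ge120\gamma D$. Every polynomial $f$ of degree at most $D$ in the two samples satisfies*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\Big[\exp\Big(\frac{CD^4\gamma^4n}{\epsilon^2d^2}\Big)-1\Big]\mathrm{Var}_{\mathbb Q}f,$$
*where $C$ is an absolute constant.*

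**Remark:** Estimation implies detection when $\epsilon\le c\gamma$ for a small constant $c$. Suppose that $\sin^2\theta(\hat{\mathbf x},\mathbf u)\le1/2$. The projection of a fresh point on $\hat{\mathbf x}$ is then within total variation $q$ of a Gaussian whose variance is at most $1-\gamma/2$ times the null variance. So $O(\gamma^{-2})$ further points distinguish $\mathbb P$ from $\mathbb Q$.

Now take $s\le\sqrt p$, $D=O(\log p)$ and $\alpha$ a small multiple of $\gamma$. Where both theorems apply, Theorem 3 matches the second term of (3) in $s$, $\epsilon$ and $\gamma$, up to logarithms. For fixed $\gamma$ and small fixed $\epsilon$, the exponent therefore jumps from two to four at $\kappa=1/(1-\gamma)$.

The same exact boundary appears in CCA.

**Corollary 1** *Let $(X,Y)$ be jointly Gaussian in $\mathbb R^p\times\mathbb R^p$, with marginal covariances between $I$ and $\kappa I$. Suppose that there is one nonzero canonical correlation $\rho\in(0,1)$, with $s$-sparse directions, and that the sample of pairs is $\epsilon$-corrupted.*

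*(a) If $\kappa<1+\rho$, then Theorem 1 holds for the stacked directions. Theorem 2 holds for every $\kappa$, with $\gamma=\rho/(1+\rho)$.*

*(b) If $\kappa\ge1+\rho$, then Theorem 3 holds with $\gamma=2\rho/(1+\rho)$ for testing a mixture of such models against independent isotropic $X$ and $Y$.*

**Connection to the literature.** Hiding a change of variance behind outliers is an idea of Diakonikolas, Kane and Stewart [11], who used it for dense covariance estimation. The scale $\epsilon^2p^2$ for that problem appears in [12]. An $s^4$ barrier is known for robust sparse mean estimation with unknown covariance [13], where it concerns errors below $\sqrt\epsilon$. In Theorem 3 the barrier applies already to detection.

The proof of Theorem 2 adapts the moment certificates of [13, 14], and that of Theorem 3 uses the Hermite calculation of [15]. Theorem 1 builds on the relaxation of [5], the reweighting of [8] and the truncated power method of [6]. To our knowledge, the boundary between the two exponents, and an algorithm that works all the way up to it, are new.

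## 4 Understanding of the Role of the Denominator

We now assume only **A3**. Since $\kappa$ may be large, we measure the error by $\theta_B$.

### 4.1 Outliers in the Numerator

**Theorem 4** *Assume **A1** and **A3**. Let $0<\alpha<1$ and $\epsilon\le\alpha^2$. In each case below, an estimator achieves $\sin^2\theta_B(\hat{\mathbf x},\mathbf u_1)\le C\alpha/\gamma$ with probability at least $0.9$, where $C$ is an absolute constant.*

**Case (a)** *Both samples are $\epsilon$-corrupted and $n\ge Cs\log p/\alpha^2$. The estimator uses exhaustive search.*

**Case (b)** *Only the sample for $A$ is $\epsilon$-corrupted and $n\ge C\kappa^2s^2\log p/\alpha^2$. The estimator runs in polynomial time.*

In both cases a fraction $c\gamma^2$ of outliers is tolerated, whatever the value of $\kappa$.

Case (b) uses a truncated variance, in the spirit of [10]:
$$\Phi_h(X)=\frac1n\sum_i\min(\mathbf y_i^{\mathrm T}X\mathbf y_i,\ h). \tag{5}$$
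This function is concave in $X$. It can be maximized efficiently, as a numerator requires. A denominator would require minimizing it.

### 4.2 Outliers in the Denominator

We use the search form of a standard hypothesis.

**Planted clique hypothesis.** *Fix any $\eta\in(0,1/100)$. No randomized polynomial-time algorithm finds, with probability at least $1/2$ for all large $M$, a clique of size $\lfloor M^{1/2-\eta}\rfloor$ planted uniformly in $G(M,1/2)$.*

**Theorem 5** *Assume the planted clique hypothesis. Consider algorithms that know $A$ exactly and receive an $\epsilon$-corrupted sample for $B$. Allow any sample size and running time that are polynomial in $p$. In each case below, no such algorithm achieves $\sin^2\theta_B(\hat{\mathbf x},\mathbf u_1)\le0.99$ with probability $0.9$ on all models satisfying **A1** and **A3**.*

**Case (a)** *$\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$ are any fixed constants, and $\kappa=\sqrt p$. This remains true if all $2s\times2s$ principal submatrices of $B$ are within $o(1)$ of the identity in spectral norm.*

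**Case (b)** *$\kappa>1$ and $a\in(2,8/3)$ are any fixed constants, $\gamma$ ranges over $[p^{-1/2},1)$, and $\epsilon=\gamma^a$.*

The hard instances in Case (b) have $\gamma\to0$, so $\epsilon=o(\gamma^2)$. Theorem 4 therefore applies to them, and also to Case (a) with small $\epsilon$. Moving the outliers from one sample to the other changes a polynomial-time problem into an intractable one.

### 4.3 Remarks

The planted clique bounds of [3, 4] disappear once the sample is large enough. Theorem 5 holds at every polynomial sample size. The closest result of this kind that we know is that of Hopkins and Li [17], who study robust mean estimation under the small-set expansion hypothesis.

The reduction must produce a pair whose *unconstrained* leading eigenvector is exactly sparse and has a gap. A planted clique supplies only a sparse vector with large variance, among many dense vectors with larger variance. The correction (9) below resolves this. The resulting law $P_B$ has rare large values in dense directions, and the adversary removes them. Theorem 5 thus uses both replacement of points and the restriction of **A3** to sparse directions. Theorem 3 uses neither.

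## 5 Conclusion

The two matrices of an SGEP enter perturbation bounds symmetrically, but outliers affect them differently once computation is limited. For Gaussian data, the sample exponent changes at $\kappa(1-\gamma)=1$. The quartic lower bound is proved only for low-degree tests, and a reduction from a standard hypothesis remains open. Under restricted kurtosis and the planted clique hypothesis, no polynomial sample size is enough in the regimes of Theorem 5. We have not optimized the exponent $8/3$ or the dependence of the final error on $\epsilon$.

---

# Supplementary Material

**Outline.** Section 6 proves the two lemmas. Sections 7 and 8 treat Gaussian data. Sections 9 and 10 prove Theorems 4 and 5. Throughout, **A1** gives $\|A\|\le2\kappa$. In Theorems 2 and 4 we may assume that $\alpha$ is below a small constant, since the conclusions are otherwise trivial.

## 6 Proofs of Lemmas 1 and 2

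Put $\mathbf b=B\mathbf u_1/(\mathbf u_1^{\mathrm T}B\mathbf u_1)^{1/2}$. Diagonalizing $B^{-1/2}AB^{-1/2}$ gives
$$A\preceq(1-\gamma)\lambda_1B+\gamma\lambda_1\mathbf b\mathbf b^{\mathrm T},\qquad\|\mathbf b\|^2\le\kappa. \tag{6}$$

**Proof of Lemma 1** Normalize so that $\langle B,X\rangle=1$. By (6), $\langle B-\mathbf b\mathbf b^{\mathrm T},X\rangle\le\delta/\gamma$. The rank-one claim follows because
$$\sin^2\theta_B(\mathbf x,\mathbf u_1)=\frac{\mathbf x^{\mathrm T}(B-\mathbf b\mathbf b^{\mathrm T})\mathbf x}{\mathbf x^{\mathrm T}B\mathbf x}.$$
For the general claim we may assume $\delta/\gamma\le1/2$. At $\mathbf x=\hat{\mathbf x}$, the numerator has mean at most $\delta/\gamma$. The denominator is at least $\langle\mathbf b,\hat{\mathbf x}\rangle^2$, the square of a Gaussian with variance at least $1/2$. Markov's inequality and the bounded Gaussian density finish the proof. ∎

**Proof of Lemma 2** Let $\mathcal O$ index the replaced points, and put $w_i'=1/n-w_i\mathbf 1\{i\notin\mathcal O\}$. The difference equals
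$$\sum_{i\in\mathcal O}w_if(\mathbf y_i)-\sum_iw_i'f(\mathbf y_i^\circ).$$
The two sums have total weights at most $\epsilon$ and $2\epsilon$, and $0\le w_i'\le1/n$. Apply the Cauchy–Schwarz inequality to each. ∎

## 7 Proof of Theorem 1

Let $\mathcal X_l=\{X\succeq0:\mathrm{tr}X=1,\ \|X\|_1\le l\}$. This set contains $\mathbf v\mathbf v^{\mathrm T}$ for every $l$-sparse unit vector $\mathbf v$.

For $\Sigma\in\{A,B\}$, let $\Sigma^\circ$ be the second-moment matrix of the clean sample. Bernstein's inequality gives, with probability at least $0.99$,
$$\|\Sigma^\circ-\Sigma\|_\infty\le C\kappa\sqrt{\log p/n}. \tag{7}$$

**Lemma 3** *Let $\zeta>0$. Suppose that $\epsilon$ is small enough and $n/(l^2\log p)$ is large enough, in terms of $\kappa$ and $\zeta$. Then there is a polynomial-time computable map $\widehat\Sigma(\cdot)$ such that, with probability at least $0.98$,*
$$|\langle\widehat\Sigma(\mathbf x)-\Sigma\mathbf x,\mathbf v\rangle|\le\zeta\|\mathbf x\|\|\mathbf v\|\quad\text{for all }l\text{-sparse }\mathbf x,\mathbf v.$$

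**Proof** Choose $w\in\mathcal W$ to minimize the convex function $\max_{X\in\mathcal X_l}\sum_iw_i\mathbf y_i^{\mathrm T}X\mathbf y_i$. By (7), $\langle\Sigma^\circ,X\rangle\le3\kappa$ on $\mathcal X_l$. Giving weight $1/n$ to each unaltered point shows that the minimum is also at most $3\kappa$.

Let $\psi$ clip a number to $[-L,L]$. For unit $\mathbf x$, put
$$\widehat\Sigma(\mathbf x)=\sum_iw_i\psi(\langle\mathbf x,\mathbf y_i\rangle)\mathbf y_i,$$
and extend the map homogeneously. For $l$-sparse unit vectors, Lemma 2 and Cauchy–Schwarz give
$$|\langle\widehat\Sigma(\mathbf x)-\Sigma\mathbf x,\mathbf v\rangle|\le3L\sqrt{3\kappa\epsilon}+\sqrt{3\kappa}\,G(\mathbf x)+l\|\Sigma^\circ-\Sigma\|_\infty,$$
where $G(\mathbf x)^2=\frac1n\sum_i(|\langle\mathbf x,\mathbf y_i^\circ\rangle|-L)_+^2$.

The quantity $\sqrt n\,G(\mathbf x)$ is the distance from a Gaussian vector to a cube, and $\mathbb EG(\mathbf x)\le4\kappa/L$. Gaussian concentration gives
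$$\Pr\{G(\mathbf x)>4\kappa/L+r\}\le e^{-nr^2/(4\kappa)}.$$
On each support of size $l$, the function $G$ is $\sqrt{3\kappa}$-Lipschitz. A union bound over nets of total size at most $(3p/r)^l$ gives $G\le4\kappa/L+(1+\sqrt{3\kappa})r$ uniformly. Choose $L$ large and $r$ small, and then choose $\epsilon$ small and $n$ large. ∎

We now prove the theorem. Take $l=Ks$, where $K$ is a large integer constant, and let $\zeta$ be a small constant. Both are fixed at the end. For every $\mathbf y$,
$$|\langle\mathbf y-\mathrm{Top}_l\mathbf y,\mathbf u_1\rangle|\le\sqrt s\,\|\mathbf y-\mathrm{Top}_l\mathbf y\|_\infty\le K^{-1/2}\|\mathrm{Top}_l\mathbf y\|. \tag{8}$$

**Step 1: a weak start.** Let $\widehat X$ maximize (5) over $\mathcal X_s$, using the sample for $A$. Corruption changes $\Phi_h$ by at most $\epsilon h$. Hence, on $\mathcal X_s$,
$$\Phi_h(X)\le\langle A,X\rangle+s\|A^\circ-A\|_\infty+\epsilon h.$$
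The inequality $\min(z,h)\ge z-z^2/h$ and Chebyshev's inequality give, with probability at least $0.99$,
$$\Phi_h(\mathbf u_1\mathbf u_1^{\mathrm T})\ge\lambda_1-12\kappa^2/h-\epsilon h-C\kappa/\sqrt n.$$
Here we used $\mathbf u_1^{\mathrm T}A\mathbf u_1\ge\lambda_1$.

Put $c_0=(1-\kappa(1-\gamma))/2>0$. Choosing $h$, then $\epsilon$ and $n$, we obtain $\langle A,\widehat X\rangle\ge(1-c_0)\lambda_1$. Since $\langle B,\widehat X\rangle\le\kappa$, inequality (6) yields
$$\mathbf b^{\mathrm T}\widehat X\mathbf b\ge c_0.$$

Eigenvalues of $\widehat X$ below $c_0/(2\kappa)$ contribute at most $c_0/2$ to this quadratic form. So some unit eigenvector $\mathbf v$, with eigenvalue $\mu\ge c_0/(2\kappa)$, satisfies $\langle\mathbf b,\mathbf v\rangle^2\ge c_0/2$.

Its tail $\mathbf v'=\mathbf v-\mathrm{Top}_l\mathbf v$ obeys
$$\mu\|\mathbf v'\|^4=\mu\langle\mathbf v,\mathbf v'\rangle^2\le\mathbf v'^{\mathrm T}\widehat X\mathbf v'\le s\|\mathbf v'\|_\infty^2\le1/K.$$
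For large $K$ it follows that $|\langle B\,\mathrm{Top}_l\mathbf v,\mathbf u_1\rangle|\ge\sqrt{c_0}/2$.

Set $\mathbf x^0=\mathrm{Top}_l\widehat B(\mathrm{Top}_l\mathbf v)$. For small $\zeta$ and large $K$, Lemma 3 and (8) give
$$\|\mathbf x^0\|\le2\kappa,\qquad|\langle\mathbf x^0,\mathbf u_1\rangle|\ge\sqrt{c_0}/4.$$

**Step 2: amplification.** Let $M=I+(A-\lambda_1B)/(2\kappa)$. Then $0\preceq M\preceq I$ and $M\mathbf u_1=\mathbf u_1$. For $\mathbf x\perp\mathbf u_1$, inequality (6) gives
$$\mathbf x^{\mathrm T}(\lambda_1B-A)\mathbf x\ge\gamma\min_z\|B^{1/2}(\mathbf x-z\mathbf u_1)\|^2\ge\gamma\|\mathbf x\|^2.$$
Thus $M$ has norm at most $1-g$ on $\mathbf u_1^\perp$, where $g=\gamma/(2\kappa)$.

Given $\lambda\in[1,2]$ with $|\lambda-\lambda_1|\le\zeta$, iterate
$$\mathbf x^{t+1}=\mathrm{Top}_l\Big(\mathbf x^t+\frac{\widehat A(\mathbf x^t)-\lambda\widehat B(\mathbf x^t)}{2\kappa}\Big).$$
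On any $l$ coordinates, the argument of $\mathrm{Top}_l$ differs from $M\mathbf x^t$ by at most $2\zeta\|\mathbf x^t\|$ in norm. Put $\iota=2\zeta+2K^{-1/2}$, which we take to be at most $1$. By (8),
$$\|\mathbf x^{t+1}\|\le\|M\mathbf x^t\|+\iota\|\mathbf x^t\|,\qquad|\langle\mathbf x^{t+1}-\mathbf x^t,\mathbf u_1\rangle|\le\iota\|\mathbf x^t\|.$$
Let $P$ be the projection onto $\mathbf u_1^\perp$. Subtracting squares gives
$$\|P\mathbf x^{t+1}\|^2\le(1-g)^2\|P\mathbf x^t\|^2+5\iota\|\mathbf x^t\|^2.$$
While $t\iota\le1/2$, all iterates have norm at most $4\kappa$. Therefore
$$\|P\mathbf x^t\|^2\le4\kappa^2\big((1-g)^{2t}+20t\iota\big),\qquad|\langle\mathbf x^t,\mathbf u_1\rangle|\ge\sqrt{c_0}/4-4\kappa t\iota.$$
For any $\alpha'>0$, choosing a constant $t$ and then a small $\iota$ gives $\sin^2\theta(\mathbf x^t,\mathbf u_1)\le\alpha'$.

**Step 3: selection.** Run this procedure for every vector in an eigenbasis of $\widehat X$ and every $\lambda$ in a $\zeta$-grid of $[1,2]$. Among the nonzero results, return the one that maximizes $\langle\widehat A(\mathbf x),\mathbf x\rangle/\langle\widehat B(\mathbf x),\mathbf x\rangle$.

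By Lemma 3, each ratio is within $C\zeta$ of the true Rayleigh quotient. By Step 2, one candidate has quotient at least $\lambda_1-2\kappa\alpha'$. Lemma 1 bounds the squared sine of the returned vector by $\kappa(2\kappa\alpha'+2C\zeta)/\gamma$. Fix $\alpha'$, then $t$, then $K$ and $\zeta$, and finally $\epsilon_0$ and $n$, so that this is at most $\alpha$. ∎

## 8 Proofs for the Quartic Regime

**Proof of Theorem 2** For a fully symmetric tensor $T$ of order four, put
$$T(M,M')=\sum_{ijkl}T_{ijkl}M_{ij}M'_{kl},\qquad X_T[i,j]=\sum_kT_{ijkk}.$$
Let $\mathcal T$ be the set of such tensors that are positive semidefinite as $p^2\times p^2$ matrices and satisfy
$$T(I,I)=1,\qquad\|T\|_1\le s^2,\qquad\|X_T\|_1\le s.$$
This convex set has a semidefinite description of polynomial size, and it contains $\mathbf u_1^{\otimes4}$.

By symmetry, $T(\mathbf x\mathbf x^{\mathrm T},\mathbf y\mathbf y^{\mathrm T})=T(\mathbf x\mathbf y^{\mathrm T},\mathbf x\mathbf y^{\mathrm T})\ge0$. So $T(M,M')\ge0$ whenever $M,M'\succeq0$. It follows that $X_T\in\mathcal X_s$ and $T(\Sigma,\Sigma)\le\|\Sigma\|^2$. The Cauchy–Schwarz inequality for the form $T$ gives
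$$(\mathbf y^{\mathrm T}X_T\mathbf y)^2=T(\mathbf y\mathbf y^{\mathrm T},I)^2\le\langle T,\mathbf y^{\otimes4}\rangle.$$

For $\mathbf y\sim N(0,\Sigma)$, Isserlis' formula gives $\mathbb E\langle T,\mathbf y^{\otimes4}\rangle=3T(\Sigma,\Sigma)\le12\kappa^2$. An average of $n$ independent centered variables with bounded $\psi_{1/2}$ norm exceeds $C(\sqrt{r/n}+r^2/n)$ in magnitude with probability at most $2e^{-r}$ [18]. Apply this to each entry of the empirical fourth moment. With probability at least $0.99$,
$$\max_{T\in\mathcal T}\frac1n\sum_i\langle T,(\mathbf y_i^\circ)^{\otimes4}\rangle\le\Gamma:=C\Big(1+s^2\sqrt{\frac{\log p}n}+\frac{s^2\log^2p}n\Big).$$
Condition (3) and $\epsilon\le\alpha^2$ imply $\epsilon\Gamma\le C\alpha^2$.

For each sample, choose $w\in\mathcal W$ to minimize $\max_{T\in\mathcal T}\sum_iw_i\langle T,\mathbf y_i^{\otimes4}\rangle$. The unaltered points show that the minimum is at most $\Gamma$. Set $\widetilde\Sigma=\sum_iw_i\mathbf y_i\mathbf y_i^{\mathrm T}$. Lemma 2 and (7) give
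$$|\langle\widetilde\Sigma-\Sigma,X_T\rangle|\le3\sqrt{\epsilon\Gamma}+s\|\Sigma^\circ-\Sigma\|_\infty\le C\alpha\qquad(T\in\mathcal T).$$
Maximize $\langle\widetilde A,X_T\rangle/\langle\widetilde B,X_T\rangle$ over $\mathcal T$ by bisection. Since $\langle B,X_T\rangle\ge1$, the true quotient of the maximizer is at least $\lambda_1-C\alpha$. Apply Lemma 1. ∎

**Proof of Theorem 3** Rescale the sample for $B$ so that $\mathbb Q$ is standard Gaussian. Under (4), each point is then standard Gaussian on $\mathbf u^\perp$. Along $\mathbf u$ it is $N(0,1+Z)$, where $Z=-\gamma$ with probability $1-q$ and $Z=\gamma(q^{-1}-1)$ otherwise.

Let $c_j$ be the mean of the $j$th normalized Hermite polynomial under this one-dimensional mixture. The odd coefficients vanish, and
$$c_{2j}=\frac{\sqrt{(2j)!}}{2^jj!}\,\mathbb EZ^j.$$
Hence $c_2=0$, and $|c_{2j}|\le2q(\gamma/q)^j$ for $j\ge2$.

Given $\mathbf u$, the multivariate Hermite polynomial with index $\beta$ has mean $c_{|\beta|}(|\beta|!/\beta!)^{1/2}\mathbf u^\beta$. Let $r=\langle\mathbf u,\mathbf u'\rangle$, where $\mathbf u'$ is an independent copy of $\mathbf u$. Expand $f$ in the Hermite basis and apply Cauchy–Schwarz. The sample for $A$ contributes nothing, and we obtain
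$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\mathrm{Var}_{\mathbb Q}f\sum_{1\le j_1+\cdots+j_n\le D}\mathbb E\,r^{j_1+\cdots+j_n}\prod_ic_{j_i}^2.$$

The variable $sr$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$. Each is nonzero with probability at most $2s/p$. Since $\sqrt d/s\le1$,
$$\mathbb E\cosh(\sqrt d\,r)\le\exp\Big(\frac{2s^2}p\cdot\frac d{s^2}\Big)\le e^2.$$
Put $R=3D/\sqrt d$. For $2\le2m\le D$, it follows that
$$\mathbb Er^{2m}\le e^2(2m)!/d^m\le R^{2m}.$$
The hypothesis of the theorem says that $\gamma R/q\le1/2$. The sum above is therefore at most
$$\Big(1+\sum_{j\ge2}4q^2(\gamma R/q)^{2j}\Big)^n-1\le\exp(8n\gamma^4R^4/q^2)-1.$$
Substituting $q$ and $R$ proves the claim. ∎

**Proof of Corollary 1** For (a), use Example 2, for which $\lambda_1=1+\rho$ and $\lambda_2=1$. Take $n$ even. For $i\le n/2$, use $(X_i,Y_i)$ as the sample for $A$ and $(X_i,Y_{i+n/2})$ as the sample for $B$. Both samples are $2\epsilon$-corrupted, and the eigenvector is $2s$-sparse. These factors only change the constants.

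For (b), let $\xi$ be a point of the sample for $A$ in Theorem 3. Let $\xi'$ be $\sqrt{1-\gamma}$ times a point of the sample for $B$. Put
$$(X,Y)=(\xi+\xi',\ \xi-\xi')/\sqrt{2-\gamma}.$$
For an inlier, both marginal covariances equal $(1+\rho)I-\rho\mathbf u\mathbf u^{\mathrm T}$, and the cross-covariance is $\rho\mathbf u\mathbf u^{\mathrm T}$. Under $\mathbb Q$, the two vectors are independent and isotropic. The map is linear, so it preserves polynomial degree. ∎

## 9 Proof of Theorem 4

**Case (a)** We use the median-of-means argument of [19]. Divide each sample into $m$ blocks of size $n_0=\lfloor1/(20\alpha^2)\rfloor$, so that $m\ge10\alpha^2n$. Estimate $\mathbf v^{\mathrm T}\Sigma\mathbf v$ by the median of the block averages of $\langle\mathbf v,\mathbf y\rangle^2$.

For a fixed $s$-sparse $\mathbf v$, call a clean block *bad* if its relative error exceeds $\sqrt{30/n_0}$. By **A3** and Chebyshev's inequality, this has probability at most $1/10$.

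On a fixed support, badness is determined by two quadratic inequalities in $s$ variables. By Warren's bound [20], $2m'$ such polynomials have at most $(Cm'/s)^s$ sign patterns when $m'\ge s$. Taking the union over supports shows that the bad events have VC dimension $O(s\log p)$.

Since $m\ge Cs\log p$, the VC inequality gives a fraction of bad blocks at most $1/5$, simultaneously for all $\mathbf v$, with probability at least $0.99$. The adversary alters at most $\epsilon n\le m/10$ further blocks. Every median therefore has relative error at most $C\alpha$. Maximize the ratio of the two medians over $s$-sparse unit vectors, and apply Lemma 1.

**Case (b)** Clip every coordinate of both samples to $[-L,L]$, where $L^2=64\kappa^2s/\alpha$. Each clean coordinate has fourth moment at most $16\kappa^2$. So clipping changes a population second moment by at most $32\kappa^2/L^2=\alpha/(2s)$.

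A product of clipped coordinates is bounded by $L^2$ and has variance at most $16\kappa^2$. By Bernstein's inequality, with probability at least $0.99$, both clean clipped second-moment matrices are within $\alpha/s$ of their targets entrywise. Let $\widetilde B$ be this matrix for $B$, which is observed.

With $h=1/\alpha$ and the clipped sample for $A$, solve
$$\max\ \Phi_h(X)\quad\text{subject to}\quad X\succeq0,\quad\|X\|_1\le s,\quad\langle\widetilde B,X\rangle\le1+\alpha.$$
Since $\epsilon h\le\alpha$, every feasible $X$ satisfies
$$\Phi_h(X)\le\langle A,X\rangle+2\alpha,\qquad\langle B,X\rangle\le1+2\alpha.$$

Let $\mathbf u$ be the multiple of $\mathbf u_1$ with $\mathbf u^{\mathrm T}B\mathbf u=1$. Then $\|\mathbf u\|\le1$ and $\mathbf u\mathbf u^{\mathrm T}$ is feasible. By **A3**,
$$\mathbb E\min(\langle\mathbf u,\mathbf y\rangle^2,h)\ge\lambda_1-16\alpha,$$
and this truncated variable has variance at most $16$. The function $z\mapsto\min(z^2,h)$ is $2\sqrt h$-Lipschitz. So the expected absolute change due to clipping is at most $2\sqrt{hs}\cdot16\kappa^2/L^3\le\alpha$.

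The Chebyshev and Markov inequalities now give $\Phi_h(\mathbf u\mathbf u^{\mathrm T})\ge\lambda_1-C\alpha$ with probability at least $0.98$. Hence the maximizer has Rayleigh quotient at least $\lambda_1-C'\alpha$. Apply Lemma 1. ∎

## 10 Proof of Theorem 5

**The reduction.** Let $G$ be the $\pm1$ adjacency matrix of a planted clique instance. Put $N=\lfloor M/4\rfloor$ and $k=M^{1/2-\eta}/4$. Choose disjoint vertex sets $V_0,\dots,V_3$ of size $N$, and let $S_0,\dots,S_3$ be their intersections with the clique. With probability $1-o(1)$, each has size $(1+o(1))k$. We condition on such a clique.

Our coordinates are the pairs in $V_1\times V_2$, so $p=N^2$. Put
$$s=\lceil2k^2\rceil,\qquad S=S_1\times S_2,\qquad\mathbf u=\mathbf 1_S/\sqrt{|S|}.$$
For $i\in V_0$, let $\mathbf w_i[j,j']=G_{ij}G_{ij'}$. For a bounded parameter $t>0$, define
$$A_0=I+\tau\sum_{i\in V_0}\mathbf w_i\mathbf w_i^{\mathrm T},\qquad\tau=\frac t{k^3},\qquad A=\frac{3A_0}{2(1+t)}.$$
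We give the algorithm this $A$ and a sample from $N(0,I)$. We will show that the sample is a valid corruption of a model with $\mathbf u_1=\mathbf u$.

Below, $\mathbf v$ denotes any $2s$-sparse unit vector and $\delta=\log N/\sqrt k$. Constants may depend on the upper bound for $t$.

**Three properties of the graph.** The following hold with probability $1-o(1)$.

1. We have $\sum_{i\notin S_0}\langle\mathbf w_i,\mathbf v\rangle^2\le2N$ for all $\mathbf v$. These rows are independent and identically distributed, with entries $\pm1$ and identity second moment. For $m\ge Cl\log^4p$ such rows, the sum is at most $2m$ on all $l$-sparse unit vectors, with probability $1-o(1)$ [21, Theorem 12.31]. Here $s\log^4p=o(N)$.

2. For coordinates $c,c'\notin S$, we have $|\sum_{i\in S_0}\mathbf w_i[c]|\le k\delta$. Also $|\sum_{i\in S_0}\mathbf w_i[c]\mathbf w_i[c']|\le k\delta$, unless $c$ and $c'$ contain the same non-clique vertices. Each $c$ has at most $2k$ such exceptions. The non-exceptional sums consist of independent uniform signs, so Hoeffding's inequality applies.

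3. We have $\|\sum_i\mathbf w_i\mathbf w_i^{\mathrm T}\|\le CN^2\log^2N$. The Gram matrix of the $\mathbf w_i$ has diagonal $N^2$. Each off-diagonal entry is a product of two sums of size at most $2k+\sqrt N\log N$. Gershgorin's theorem gives the bound.

**Separating the clique.** Let $\bar{\mathbf w}$ be the mean of the rows in $S_0$. Put $\mathbf a=\bar{\mathbf w}/\sqrt{|S|}$ and $\sigma=\tau|S_0||S|=(1+o(1))t$. Then
$$A_0=I+\sigma\mathbf a\mathbf a^{\mathrm T}+\Delta_0+\Delta_1,$$
where
$$\Delta_0=\tau\sum_{i\in S_0}(\mathbf w_i-\bar{\mathbf w})(\mathbf w_i-\bar{\mathbf w})^{\mathrm T},\qquad\Delta_1=\tau\sum_{i\notin S_0}\mathbf w_i\mathbf w_i^{\mathrm T}.$$
The rows in $S_0$ equal one on $S$. Hence $\mathbf a^{\mathrm T}\mathbf u=1$, and $\Delta_0$ vanishes on the coordinates in $S$. Properties 1 and 2 give
$$\mathbf v^{\mathrm T}\Delta_1\mathbf v\le2\tau N\le t\delta,\qquad\mathbf v^{\mathrm T}\Delta_0\mathbf v\le\tau(4k^2+2sk\delta)\le Ct\delta.$$
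For the second bound, apply Gershgorin's theorem to the uncentered Gram matrix on $\mathrm{supp}(\mathbf v)\setminus S$.

Property 2 also gives $\|\mathbf a-\mathbf u\|_\infty\le C\delta/k$. Therefore
$$|\langle\mathbf a-\mathbf u,\mathbf v\rangle|\le C\delta,\qquad\|\mathbf a\|\le C\delta N/k.$$

Now put
$$m=\mathbf u^{\mathrm T}A_0\mathbf u=1+\sigma+\mathbf u^{\mathrm T}\Delta_1\mathbf u,\qquad\mathbf g=A_0\mathbf u/m,\qquad\mathbf h=\mathbf a-\mathbf g.$$
Then $\mathbf g^{\mathrm T}\mathbf u=1$ and $\mathbf h^{\mathrm T}\mathbf u=0$, and
$$m\mathbf h=(\mathbf a-\mathbf u)+(\mathbf u^{\mathrm T}\Delta_1\mathbf u)\mathbf a-\Delta_1\mathbf u.$$
Cauchy–Schwarz for $\Delta_1$ gives $|\mathbf v^{\mathrm T}\Delta_1\mathbf u|\le t\delta$. With Property 3, it also gives $\|\Delta_1\mathbf u\|\le C\tau N^{3/2}\log N\le C\delta N/k$. Consequently
$$|\langle\mathbf h,\mathbf v\rangle|\le C\delta,\qquad|\langle\mathbf g,\mathbf v\rangle|\le C,\qquad\|\mathbf h\|+\|\mathbf g\|\le C\delta N/k.$$

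**The hidden denominator.** Define
$$B=I+\Delta,\qquad\Delta=\Delta_0+\Delta_1+\frac\sigma\delta(\delta\mathbf g+\mathbf h)(\delta\mathbf g+\mathbf h)^{\mathrm T}\succeq0. \tag{9}$$
The preceding estimates and Property 3 yield
$$\mathbf v^{\mathrm T}\Delta\mathbf v\le\omega:=Ct\delta,\qquad\|\Delta\|\le Ct\,\delta N^2/k^2=t\,N^{3/4+5\eta/2+o(1)}. \tag{10}$$
Expanding $\mathbf a=\mathbf g+\mathbf h$ gives a second expression for the same matrix:
$$B=A_0-\sigma(1-\delta)\mathbf g\mathbf g^{\mathrm T}+\sigma(\delta^{-1}-1)\mathbf h\mathbf h^{\mathrm T}.$$
Thus $A_0\mathbf u=m\mathbf g$ and $B\mathbf u=(m-\sigma(1-\delta))\mathbf g$. So $\mathbf u$ is an exact generalized eigenvector of $(A_0,B)$, with eigenvalue $m/(m-\sigma(1-\delta))>1$.

Its $B$-orthogonal complement is $\mathbf g^\perp$, and $B\succeq A_0$ on that subspace. All other eigenvalues of $(A_0,B)$ are therefore at most one. It follows that $(A,B)$ has leading eigenvector $\mathbf u$, with
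$$\lambda_1=\frac32+o(1),\qquad1-\frac{\lambda_2}{\lambda_1}\ge\frac{\sigma(1-\delta)}m=(1+o(1))\frac t{1+t}.$$

**The laws.** Let $q=\epsilon/20$, and set
$$P_A=N(0,A),\qquad P_B=(1-q)N(0,I)+qN(0,I+\Delta/q).$$
The covariance of $P_B$ is $B$. With $z=\mathbf v^{\mathrm T}\Delta\mathbf v$, its kurtosis along $\mathbf v$ is
$$\frac{3(1+2z+z^2/q)}{(1+z)^2}\le3(1+\omega^2/q).$$
So **A3** holds whenever $\omega^2=o(\epsilon)$.

The adversary replaces each point from the second component by a fresh $N(0,I)$ point. With probability at least $0.95$, there are at most $\epsilon n$ such points; otherwise the adversary does nothing. The result is within total variation $0.05$ of the sample used in the reduction.

**Parameters.** In Case (a), fix $t$ with $t/(1+t)>\gamma$. By (10), $\|B\|\le N=\sqrt p$ and $\omega=o(1)$. This verifies **A1**, **A3** and the claim about principal submatrices.

In Case (b), take $t=N^{-3/4-3\eta}$ and $\gamma=t/2$, which exceeds $p^{-1/2}$ for large $N$. Then $\|B\|=1+o(1)$, and
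$$\omega^2=\gamma^{\,2+\frac{1/2-\eta}{3/4+3\eta}+o(1)}.$$
The exponent tends to $8/3$ as $\eta\to0$. For small enough $\eta$ we therefore have $\omega^2=o(\gamma^a)$, as required.

**Recovering the clique.** Suppose that the algorithm has the stated guarantee. With probability at least $0.85-o(1)$, its normalized output satisfies $\cos\theta_B(\hat{\mathbf x},\mathbf u)\ge0.1$. Since $B\succeq I$ and
$$|\hat{\mathbf x}^{\mathrm T}B\mathbf u|\le|\hat{\mathbf x}^{\mathrm T}\mathbf u|+\sqrt\omega\,\|B^{1/2}\hat{\mathbf x}\|,$$
we get $|\hat{\mathbf x}^{\mathrm T}\mathbf u|\ge0.09$ for large $N$.

For $j\in V_1$, put $z_j=\|\hat{\mathbf x}[j,\cdot]\|$. Then $\sum_jz_j^2=1$, and Cauchy–Schwarz gives $\sum_{j\in S_1}z_j\ge0.09\sqrt{|S_1|}$.

The edges between $V_3$ and $V_1$ have not been used. For $i\in V_3$, the sum $\sum_jG_{ij}z_j$ has conditional mean zero if $i\notin S_3$, and at least $0.09\sqrt{|S_1|}$ if $i\in S_3$. By Hoeffding's inequality, all these sums are within $\log N$ of their means with probability $1-o(1)$. Thresholding at $2\log N$ therefore recovers $S_3$.

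With probability $1-o(1)$, no vertex outside the clique is adjacent to all of $S_3$. So $S_3$ and its common neighbours form the planted clique. The whole procedure runs in polynomial time and succeeds with probability at least $0.85-o(1)$, which contradicts the hypothesis. ∎
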